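# Instance-Optimal Tracking in Non-Stationary Infinite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits whose arms are sampled from an infinite reservoir and whose mean rewards change over time. Known guarantees are minimax: they match the hardest environment with a given reservoir exponent and a given amount of change. We show that one algorithm can be nearly optimal in each environment separately.

Our benchmark is an oracle that knows the environment and sees the entire future of each arm it samples. It pays one unit per sample and does not return to abandoned arms. We come within a factor $(1+o(1))\ln T/\ln\ln T$ of this oracle, for arbitrary reservoirs, arbitrary drift and arbitrary rotting. In our model this factor is optimal, including the leading constant.

We then give an agent-independent notion of significant shift, which determines the oracle's cost on every instance up to a logarithm. Finally, we allow the oracle to return to old arms. Under rotting we compete with all policies. Under arbitrary drift, the optimal ratio against an oracle that stores $m$ arms and pays for switches is $\tilde\Theta(m)$.

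## 1 Introduction

In an infinite-armed bandit, an agent repeatedly chooses between replaying a known arm and sampling a new one from a reservoir. In applications such as recommendation, arms also wear out, recover, and move in and out of fashion.

Suk and Kim (2025) study this problem when an arm changes only upon being played, and the reservoir has mass of order $x^\beta$ within $x$ of the top reward. Given $\beta$, they attain regret
$$\tilde O\Big((\tilde L+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge\big(V_R^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big),$$
where $V_R$ is the total rotting and $\tilde L$ counts *significant shifts*. Their aim is to charge only for changes that make learning harder. However, as they point out, $\tilde L$ depends on the agent. Moreover, a minimax lower bound certifies only that some environment with the same parameters is hard.

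We ask the question behind all such measures of non-stationarity: *can one algorithm do nearly as well, in every environment, as a policy designed for that environment?*

With finitely many arms this is hopeless, since a policy that knows the environment has no regret. With a reservoir, even a fully informed policy must search for its arms. We show that this unavoidable search pays for all the learning, up to a factor that we determine exactly.

### 1.1 More on Related Works

The stationary problem goes back to Berry et al. (1997) and Wang et al. (2008). Rotting was introduced to it by Kim et al. (2022, 2024). Policies that never return to an abandoned arm are called *non-recalling*. They include the algorithms of Kim et al. and the asymptotically optimal stationary algorithm of Bonald and Proutière (2013). Chakrabarti et al. (2008) study arms with finite lifetimes. Significant shifts are due to Suk and Kpotufe (2022), and Nguyen et al. (2025) extend them to Lipschitz bandits. To our knowledge, no earlier work gives a per-instance guarantee for non-stationary infinite-armed bandits.

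We borrow several ideas. Both Chan and Hu (2018) and Suk and Kim (2025) use the agent's observed regret to decide when to sample. Our weights are a variant of the log-barrier method (Foster et al., 2016), normalized by a common shift as in Audibert and Bubeck (2009). Mourtada and Maillard (2017) study, under full information, comparators that move only to newly arrived experts. Comparators that revisit a few actions appear in Bousquet and Warmuth (2002) and Zheng et al. (2019). Our main theorem is similar in spirit to the universal restart theorem of Luby et al. (1993).

### 1.2 Contributions

- The optimal competitive ratio against the non-recalling oracle is $(1+o(1))\ln T/\ln\ln T$ (Theorem 2 and Corollary 4). We need no tail condition on the reservoir and no budget on the changes.
- We define significant shifts from the environment alone, and prove upper and lower bounds in terms of them on every instance (Theorem 7).
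- Under rotting, the same algorithm competes with a prophet who sees all arms in advance and may recall them freely (Theorem 9).
- Under arbitrary drift, a second algorithm is $O(m\log T)$-competitive against oracles storing $m$ arms, and a factor $\Omega(m)$ is necessary (Theorem 10).

All our bounds are in expectation.

## 2 Setup

### 2.1 Non-Stationary Infinite-Armed Bandits

Fix $T\ge2$. Round $t$ has three steps.

1. The agent may sample new arms.
2. A gap $\delta_t(a)\in[0,1]$ is fixed for every arm sampled so far.
3. The agent plays one such arm $a_t$ and observes $Y_t\in[0,1]$, with conditional mean $1-\delta_t(a_t)$.

The regret is $\mathbf R_T=\sum_{t\le T}\delta_t(a_t)$. Let $N_t$ be the number of arms sampled in rounds $1,\dots,t$, and set $N_{T+1}=N_T$. Let $\mathcal F_t$ contain everything, hidden or observed, determined before step 3 of round $t$.

An *environment* has reservoirs $P_1,\dots,P_T$. An arm sampled in round $t$ receives a hidden *profile* $(d_u(a))_{u=t}^T\sim P_t$ with entries in $[0,1]$, independently of the past. The profile lists the gaps the arm would have if played without interruption. We write $d_{[t,s)}(a)=\sum_{u=t}^{s-1}d_u(a)$.

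**Assumption 1 (Rest does not hurt).** We have $\delta_u(a)\le d_u(a)$, with equality if $a$ was played in every round from its sampling through round $u-1$.

Subject to this, an adaptive adversary may choose the gaps. Two families of environments will serve as examples.

- **Drifting and rotting arms.** Arms carry i.i.d. functions $f_a(t,n)$, giving the gap in round $t$ after $n$ earlier plays. Each $f_a$ is nondecreasing in $n$ and arbitrary in $t$. We call the environment *restless* if $f_a$ does not depend on $n$.
- **Aging arms.** Arms carry arbitrary i.i.d. functions $g_a$. An arm sampled in round $t$ has gap $g_a(u-t)$ in round $u$.

### 2.2 The Benchmark

The *oracle* knows the environment and sees the profile of each arm as soon as it samples it. It holds one arm at a time, and may sample repeatedly within a round. Its cost is its regret plus a price $c>0$ per sample.

Let $W_c(t)$ be its least expected cost for rounds $t,\dots,T$ when it starts with no arm. By dynamic programming, $W_c(T+1)=0$ and
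$$W_c(t)=c+\mathbb E_{a\sim P_t}\Big[\min_{t\le s\le T+1}\big\{d_{[t,s)}(a)+W_c(s)\big\}\Big].\tag{1}$$
Here $s$ is the round in which the arm is abandoned, and $s=t$ means immediate rejection. Our benchmark is
$$\mathrm{OPT}:=W_1(1).$$

Let $Z_t$ be the minimum in (1) restricted to $s>t$. Then (1) is the reservation value equation $\mathbb E(W_c(t)-Z_t)_+=c$ of Weitzman (1979). The function $v\mapsto\mathbb E(v-Z_t)_+$ is strictly increasing where it is positive, so
$$\mathbb E(v-Z_t)_+\le c\quad\Longrightarrow\quad v\le W_c(t).\tag{2}$$

**Assumption 2 (A shorter task is no harder).** $W_c(t)$ is nonincreasing in $t$.

**Lemma 1.** *Both families of Section 2.1 satisfy Assumptions 1 and 2, for every $c$.*

The proof is in Appendix A.1. Section 7 shows that neither assumption can be dropped.

**Remark 1.** The sampling price usually affects only constants. Suppose a fresh arm always has expected gap at least $\gamma>0$, as it does for a $\beta$-regular reservoir. An agent that sees only rewards then suffers expected regret at least $\gamma$ for each arm it tries. So OPT is at most $1+1/\gamma$ times the expected *regret* of any non-recalling agent, even one that knows the environment.

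## 3 Regret Lower Bounds

**Theorem 2.** *For each large $T$ there is an environment of aging arms, with noiseless rewards, in which every agent has*
$$\mathbb E\mathbf R_T\ge(1-o(1))\frac{\ln T}{\ln\ln T}\,\mathrm{OPT}.$$
*Moreover, for every agent there is such an environment in which its expected regret is at least $(1-o(1))\ln T/\ln\ln T$ times that of a non-recalling agent that knows the environment but sees only rewards.*

By the second statement, ignorance of the environment alone costs the full factor. In the construction, an arm may become good at one of about $\ln T/\ln\ln T$ different scales of age. The oracle checks all scales with one sample, while the agent pays for each scale separately. The proof is in Appendix B.

## 4 An Algorithm for Optimally Tracking Every Environment

### 4.1 Intuition and Key Challenges

Suk and Kim (2025) observe that regret can be monitored, since $1-Y_t$ is a nonnegative unbiased estimate of the gap. They restart when it outgrows the stationary rate $t^{\beta/(\beta+1)}$. Three obstacles arise in competing with the oracle.

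(a) There is no target rate. The oracle's cost is unknown and may accrue very unevenly.

(b) An arm that is bad now may be valuable later, so elimination is unsafe.

(c) The oracle selects arms using information that the agent never receives.

### 4.2 Our New Approach: A Clock That Any Good Arm Can Stop

Each arm has a *distance* $x_a\ge1$ and is played with probability proportional to $1/x_a$. Poor rewards push an arm away. When the total weight $w=\sum_a1/x_a$ falls below one, all arms move closer and a clock advances by the same amount. New arms are sampled at regular intervals of this clock.

The clock cannot advance faster than any single arm is pushed away. One good arm therefore suspends sampling, whether or not the agent has identified it.

> **Algorithm 1: Distance Tracking**
>
> **Input:** $M>1$ and $c>0$. Let $D=c(M-1)$.
>
> **Initialize:** sample one arm with distance $1$, and set $z=0$.
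>
> **For** $t=1,2,\dots$:
> 1. Play $a_t=a$ with probability $1/(wx_a)$. Draw $B_t\sim\mathrm{Bernoulli}(1-Y_t)$. If $B_t=1$, multiply $x_{a_t}$ by $M$.
> 2. If now $w<1$, decrease all distances and increase $z$, all at unit speed, until $w=1$ or $z=D$.
> 3. If $z=D$, reset $z=0$ and, at the start of round $t+1$, sample a new arm with distance $1$.

### 4.3 Regret Upper Bound

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathbb EN_T\le\frac{W_c(1)}c,\qquad \mathbb E\mathbf R_T\le\frac{c(M-1)+\ln(MT)}{c\ln M}\,W_c(1).$$

*Proof (Outline).* The full proof is in Appendix A.

**• Regret is controlled by the number of arms.** The potential $\sum_a\ln x_a$ gains $\ln M$ whenever $B_t=1$, and loses at most $D$ per sampled arm.

**• Every arm controls the number of later arms.** For any arm $a$, the expected number of arms sampled after it is at most $1/c$ times the cumulative gap of $a$.

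**• The oracle can be run inside the algorithm.** In the analysis, whenever the oracle wants an arm, we give it the next arm that the algorithm samples. That arm is a fresh draw, so (1) applies. Arms sampled while the oracle holds it are charged to the oracle's regret. ∎

**Corollary 4.** *Under Assumptions 1 and 2, Algorithm 1 has the following guarantees.*

*(a) With $c=1$ and $M=\ln T/\ln\ln T$, uniformly over environments,*
$$\mathbb E[\mathbf R_T+N_T]\le(1+o(1))\frac{\ln T}{\ln\ln T}\,\mathrm{OPT}.$$

*(b) With $c=1$ and $M=2$, which needs no knowledge of $T$, we have $\mathbb E\mathbf R_T\le\log_2(2eT)\,\mathrm{OPT}$.*

*(c) Let $\varepsilon\in(0,1]$, $M=1+\varepsilon$ and $c=\varepsilon^{-2}\ln(2T)$. For every oracle policy with expected regret $R^*$ and expected number of samples $N^*$,*
$$\mathbb E\mathbf R_T\le(1+2\varepsilon)\big(R^*+\varepsilon^{-2}N^*\ln(2T)\big).$$

*Proof.* Substitute in Theorem 3. For (c), the inequality $\ln(1+\varepsilon)\ge2\varepsilon/(2+\varepsilon)$ bounds the factor by $(1+\varepsilon)(1+\varepsilon/2)\le1+2\varepsilon$. ∎

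Part (a) matches Theorem 2. Part (c) is informative even if the best available reward is unknown, drifting, and far below $1$. For a suitable $\varepsilon$, it matches up to $o(1)$ the average reward of any oracle policy with $N^*=o(T/\ln T)$.

The same proof handles the adversary of Suk and Kim (2025), who need not obey Assumption 1. In their model, initial gaps are i.i.d., and the adversary may change an arm's gap arbitrarily after each play of it. Let $L_R$ and $V_R$ be the number and total size of the gap increases.

**Corollary 5.** *In that model, suppose an initial gap is at most $x$ with probability at least $\kappa x^\beta$, for all $x\in(0,1]$. Tuned as in Corollary 4(a), and so without knowing $\beta$, Algorithm 1 satisfies*
$$\mathbb E\mathbf R_T=O\Big(\frac{\ln T}{\kappa\ln\ln T}\Big)\cdot\Big((\mathbb EL_R+1)^{\frac1{\beta+1}}T^{\frac\beta{\beta+1}}\wedge\big((\mathbb EV_R)^{\frac1{\beta+2}}T^{\frac{\beta+1}{\beta+2}}+T^{\frac\beta{\beta+1}}\big)\Big).$$

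The proof is in Appendix A.4.

## 5 Significant Shifts on Every Instance

### 5.1 Defining a Significant Shift

We now make OPT explicit. An interval is easy if one can quickly find a single arm that is good throughout it.

**Definition 6.** The *difficulty* of the interval $[t,s)$ is
$$h(t,s)=\inf_{x\ge0}\Big\{x+\frac1{P_t(d_{[t,s)}\le x)}\Big\}.$$
Let $U(t)$ be the minimum of $\sum_ih(\tau_{i-1},\tau_i)$ over all partitions $t=\tau_0<\dots<\tau_k=T+1$, with $U(T+1)=0$. The *significant shifts* are the interior points of a partition attaining $U(1)$.

This definition involves neither an agent nor an exponent $\beta$.

### 5.2 Regret Bounds

**Theorem 7.** *In every environment,*
$$\frac{U(1)}{4\log_2(2T+2)}\le\mathrm{OPT}\le U(1).$$

The proof is in Appendix C.1. Under Assumptions 1 and 2, Algorithm 1 thus has cost $\tilde O(U(1))$, while every non-recalling policy has cost $\tilde\Omega(U(1))$ *in the same environment*. For such policies, no other measure of non-stationarity can improve on $U(1)$ by more than a logarithm.

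**Corollary 8.** *Suppose Assumptions 1 and 2 hold, and partition the rounds into intervals $I_1,\dots,I_k$. Suppose the profile of an arm sampled at the start of $I_i$ has average at most $x$ over $I_i$ with probability at least $\kappa x^{\beta_i}$, for all $x\in(0,1]$. Then Algorithm 1, tuned as in Corollary 4(a), satisfies*
$$\mathbb E\mathbf R_T=O\Big(\frac{\ln T}{\kappa\ln\ln T}\Big)\sum_{i=1}^k|I_i|^{\frac{\beta_i}{\beta_i+1}}.$$

*Proof.* Take $x=|I_i|^{\beta_i/(\beta_i+1)}$ in Definition 6, and apply Theorem 7 and Corollary 4(a). ∎

### 5.3 Comparing with $\tilde L$

Give each arm a fixed gap, uniform on $[0,1]$. Insert $\sqrt T$ well-separated outages, each lasting two rounds, in which all gaps equal $1$.

Applied to this example, the definition of Suk and Kim (2025) counts a shift for every outage, since each arm then has regret $2>\sqrt2$ on an interval of length two. Their rate becomes at least $T^{3/4}$. In contrast, $U(1)\le h(1,T+1)\le4\sqrt T$.

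## 6 Competing with Policies That Recall

### 6.1 Rotting Arms

Suppose that $f_a(t,n)$ is nondecreasing in both arguments. A *prophet* sees the whole i.i.d. sequence $f_1,f_2,\dots$ in advance and chooses any sequence of plays. It pays its regret plus the largest index it uses. Let PRO be its least expected cost. Every agent, however well informed, has $\mathbb E[\mathbf R_T+N_T]\ge\mathrm{PRO}$.

**Theorem 9.** *We have $\mathrm{OPT}\le12\log_2(2T)\,\mathrm{PRO}$. If $f_a$ does not depend on $t$, then $\mathrm{OPT}\le12\,\mathrm{PRO}$.*

The proof is in Appendix C.2. So on every reservoir of rested rotting curves, Algorithm 1 is within $O(\ln T/\ln\ln T)$ of all policies. When decay with time and with use are combined, it is within $O(\ln^2T/\ln\ln T)$. For comparison, with finitely many arms this combination forces linear additive regret (Seznec et al., 2020).

### 6.2 Restless Arms

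Now consider any restless environment. An *$m$-slot oracle* sees profiles upon sampling, and may carry up to $m$ arms from one round to the next. It pays its regret, one unit per sample, and one unit whenever it changes the arm it plays. Let $\mathrm{OPT}_m$ be its least expected cost.

To compete with it, we hold a sequence of *races*. Each arm has a *stamp*, the index of the latest race in which it was sampled or won. Arms with recent stamps are more likely to be invited.

> **Algorithm 2: Two-Lane Races**
>
> **Input:** $m\ge1$.
>
> **For** race $r=1,2,\dots$:
> 1. Sample a new arm, with stamp $r$. For every arm, let $n_a=r-\mathrm{stamp}(a)$ and $q_a=(1+n_a/(2m))^{-1}$.
> 2. Form two lanes. Put each arm in each lane independently with probability $q_a$. Order each lane by sampling time.
> 3. In each round, select a lane by a fair coin. If it is nonempty, play its first arm, draw $B_t\sim\mathrm{Bernoulli}(1-Y_t)$, and delete the arm from that lane if $B_t=1$. If it is empty, play the first arm of the other lane and ignore the outcome.
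> 4. When a lane first becomes empty, the first arm of the other lane *wins* and receives stamp $r$. The race ends when both lanes are empty.

**Theorem 10.**

*(a) In every restless environment, Algorithm 2 satisfies*
$$\mathbb EN_T\le4\,\mathrm{OPT}_m,\qquad\mathbb E\mathbf R_T\le16(1+4m\ln T)\,\mathrm{OPT}_m.$$

*(b) One algorithm satisfies $\mathbb E\mathbf R_T=O(m\ln^2T)\,\mathrm{OPT}_m$ in every restless environment, simultaneously for all $m\le T$.*

*(c) If $m\ge2$ and $T\ge m^3$, every agent has $\mathbb E\mathbf R_T\ge\frac m{16}\mathrm{OPT}_m$ in some restless environment.*

*Proof (Outline).* Each race costs $O(m\ln T)$. If a race is likely to finish while the oracle pays nothing, then the oracle's arm is likely to win when invited. Winning resets its value $n_a$. The values $n_a$ of the oracle's stored arms grow by at most $m$ per race in total, which limits these races to half of all races. The full proof is in Appendix D. ∎

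## 7 Comparing Sources of Non-Stationarity

Suk and Kim (2025) find that only rotting affects the minimax rate. For individual instances, rotting and drift in either direction can both be tracked. What cannot be tracked is improvement *caused by play*.

**Assumption 1 is needed.** Let $k=\lfloor\sqrt T\rfloor$. Every arm has gap $1$ on its first $k$ plays. With probability $1/k$ it has gap $0$ thereafter, and otherwise it keeps gap $1$. Then $\mathrm{OPT}\le2k$.

For any agent, with probability at least $1/2$, none of the first $\lfloor k/2\rfloor$ arms played more than $k$ times is good. Hence $\mathbb E\mathbf R_T\ge k\lfloor k/2\rfloor/2=\Omega(T)$.

**Assumption 2 is needed.** Let $T$ be even. Arms sampled in one secret round $t^*\le T/2$ always have gap $0$. All other arms have gap $0$ through round $T/2$ and gap $1$ afterwards. Then $\mathrm{OPT}\le2$.

The first half reveals nothing about $t^*$. If $t^*$ is uniform, an agent that samples in $n$ of those rounds has expected cost at least $n+(1-2n/T)T/2=T/2$.

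Two gaps remain. Theorem 2 uses aging arms, so the best ratio for drifting and rotting arms alone may be smaller. The bounds in Theorem 10 also differ by logarithmic factors.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- D. Berry, R. Chen, A. Zame, D. Heath, and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
- T. Bonald and A. Proutière. Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *NeurIPS*, 2013.
- O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- D. Chakrabarti, R. Kumar, F. Radlinski, and E. Upfal. Mortal multi-armed bandits. *NeurIPS*, 2008.
- H. P. Chan and S. Hu. Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793, 2018.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. *NeurIPS*, 2016.
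- J. Kim, M. Vojnović, and S.-Y. Yun. Rotting infinitely many-armed bandits. *ICML*, 2022.
- J. Kim, M. Vojnović, and S.-Y. Yun. An adaptive approach for infinitely many-armed bandits under generalized rotting constraints. *NeurIPS*, 2024.
- M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.
- J. Mourtada and O.-A. Maillard. Efficient tracking of a growing number of experts. *ALT*, 2017.
- N. Nguyen, S. Gaucher, and C. Vernade. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.
- J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. *AISTATS*, 2020.
- J. Suk and J. Kim. Tracking most significant shifts in infinite-armed bandits. arXiv:2502.00108, 2025.
- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.
- Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. *NeurIPS*, 2008.
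- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## A Distance Tracking Regret Analysis

### A.1 Preliminaries (Proof of Lemma 1)

An arm sampled in round $t$ has profile $d_u=f(u,u-t)$ in the first family, and $d_u=g(u-t)$ in the second. Assumption 1 holds in the first because the arm has at most $u-t$ plays before round $u$. It holds with equality in the second.

For Assumption 2, write $W=W_c$. Clearly $W(T)\ge W(T+1)$. Let $t<T$, and suppose $W$ is nonincreasing on $[t+1,T+1]$. Couple $Z_t$ and $Z_{t+1}$ by using the same $f$ or $g$, and consider the terms in the minimum defining $Z_t$.

- The term $s=t+1$ is at least $W(t+1)$.
- In the first family, a term $s>t+1$ is at least term $s$ of $Z_{t+1}$, because $f(u,u-t)\ge f(u,u-t-1)$.
- In the second family, a term $s>t+1$ is at least term $\min(s+1,T+1)$ of $Z_{t+1}$, by the induction hypothesis.

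So $Z_t\ge\min(W(t+1),Z_{t+1})$, which gives
$$\mathbb E(W(t+1)-Z_t)_+\le\mathbb E(W(t+1)-Z_{t+1})_+=c.$$
By (2), $W(t+1)\le W(t)$. ∎

### A.2 Relating Regret, Samples and Gaps

This subsection holds for any adaptive choice of gaps.

Algorithm 1 has two invariants. First, $w\ge1$ whenever an arm is chosen: either step 2 leaves $w\ge1$, or step 3 adds an arm of weight one. Second, all distances stay at least $1$. Indeed, they decrease only while $w<1$, and then every distance exceeds $1$.

Let $\Theta_t$ be the total increase of $z$ before round $t$. Then
$$D(N_t-1)\le\Theta_t<DN_t,\tag{3}$$
with equality on the left if an arm is sampled in round $t$.

Let $\Delta_u(a)=(M-1)x_a\mathbf 1\{a_u=a\}B_u$ be the increase of $x_a$ in step 1 of round $u$, where $x_a$ is the distance before that step. Since $w\ge1$,
$$\mathbb E[\Delta_u(a)\mid\mathcal F_u]=(M-1)x_a\cdot\frac{\delta_u(a)}{wx_a}\le(M-1)\delta_u(a).\tag{4}$$

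**Lemma 11.** *Let $s\le\sigma\le T+1$ be stopping times, and suppose that an arm $a$ is sampled in round $s$ whenever $s\le T$. On $\{s\le T\}$,*
$$c\,\mathbb E[N_\sigma-N_s\mid\mathcal F_s]\le\mathbb E\Big[\sum_{u=s}^{\sigma-1}\delta_u(a)\,\Big|\,\mathcal F_s\Big].$$

*Proof.* At the start of a round $t\in[s,T]$,
$$1\le x_a=1+\sum_{u=s}^{t-1}\Delta_u(a)-(\Theta_t-\Theta_s).$$
By (3), $D(N_t-N_s)\le\sum_{u=s}^{t-1}\Delta_u(a)$. This also holds for $t=T+1$, because $N_{T+1}=N_T$. Set $t=\sigma$, take conditional expectations, and use (4) and $D=c(M-1)$. ∎

**Lemma 12.** $\displaystyle\mathbb E\mathbf R_T\le\frac{D+\ln(MT)}{\ln M}\,\mathbb EN_T$.

*Proof.* Let $\Phi=\sum_a\ln x_a$, which starts at $0$. Sampling leaves $\Phi$ unchanged, and step 1 adds $B_t\ln M$. Step 2 decreases $\Phi$ at rate $w\le1$. Evaluating just after step 1 of round $T$ and using (3),
$$\ln M\sum_{t=1}^TB_t\le DN_T+\sum_a\ln x_a.$$

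An arm sampled in round $s$ has final distance at most $1+\sum_{u=s}^T\Delta_u(a)$. By (4), this has conditional mean at most $MT$ given $\mathcal F_s$. Jensen's inequality, summed over $s$, gives $\mathbb E\sum_a\ln x_a\le\ln(MT)\,\mathbb EN_T$. Finally, $\mathbb E\sum_tB_t=\mathbb E\mathbf R_T$. ∎

### A.3 Running the Oracle Inside the Algorithm (Proof of Theorem 3)

We *mark* some of the algorithm's arms, beginning with the arm sampled in round $s_1=1$.

Suppose the $k$-th marked arm $b_k$ is sampled in round $s_k\le T$. Let $\sigma_k\in[s_k,T+1]$ be the smallest minimizer in (1) for its profile. This is $\mathcal F_{s_k}$-measurable. The next marked arm is the first one sampled in a round after $\sigma_k$, and $s_{k+1}$ is that round. If there is none, set $s_{k+1}=T+1$. In all cases $s_{k+1}\ge\sigma_k$.

At most one arm is sampled per round, and each is sampled in exactly one of the intervals $[s_k,\sigma_k]$. Therefore
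$$N_T=\sum_{k:\,s_k\le T}\big(1+N_{\sigma_k}-N_{s_k}\big).\tag{5}$$
Lemma 11 and Assumption 1 give
$$c\,\mathbb EN_T\le\mathbb E\sum_{k:\,s_k\le T}\big(c+d_{[s_k,\sigma_k)}(b_k)\big).$$

Whether an arm is marked is determined before its profile is drawn. So, given that past, the profile of $b_k$ has law $P_{s_k}$. By (1), the variable $c+d_{[s_k,\sigma_k)}(b_k)+W_c(\sigma_k)$ has conditional mean $W_c(s_k)$. Using Assumption 2 in the second inequality,
$$c\,\mathbb EN_T\le\mathbb E\sum_{k:\,s_k\le T}\big(W_c(s_k)-W_c(\sigma_k)\big)\le\mathbb E\sum_{k:\,s_k\le T}\big(W_c(s_k)-W_c(s_{k+1})\big)=W_c(1).$$
Lemma 12 now gives the regret bound. ∎

### A.4 Proof of Corollary 5

Fix $\varepsilon\in(0,1]$, and call an arm *good* if its initial gap is at most $\varepsilon$. Mark arms as in A.3, but with different stopping times. If $b_k$ is not good, set $\sigma_k=s_k$. Otherwise let $\sigma_k$ be the first round in which its gap exceeds $2\varepsilon$, or $T+1$ if there is none.

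The gaps of the marked arms over the disjoint intervals $[s_k,\sigma_k)$ sum to at most $2\varepsilon T$. Every good marked arm, except possibly the last, has its gap increased by more than $\varepsilon$. So there are at most $1+\min(L_R,V_R/\varepsilon)$ good marked arms. Each marked arm is good with conditional probability at least $\kappa\varepsilon^\beta$. By (5) and Lemma 11,
$$\mathbb EN_T\le2\varepsilon T+\frac{1+\min(\mathbb EL_R,\mathbb EV_R/\varepsilon)}{\kappa\varepsilon^\beta}.$$
Choose $\varepsilon=((1+\mathbb EL_R)/T)^{1/(\beta+1)}$ or $\varepsilon=\max\{T^{-1/(\beta+1)},(\mathbb EV_R/T)^{1/(\beta+2)}\}$, and apply Lemma 12. ∎

## B Lower Bound Analysis (Proof of Theorem 2)

Let
$$b=\lceil\ln T\rceil,\qquad J=\lfloor\ln T/\ln b\rfloor-1,\qquad\theta=(\ln\ln T)^{-1/2}.$$
Then $J\sim\ln T/\ln\ln T$, $b^J\le T/b$, and $\theta b/J\to\infty$.

An arm has type $j\in\{1,\dots,J\}$ with probability $p_j=\theta/(Jb^{j-1})$, and type $0$ otherwise. Note that $p:=\sum_{j\ge1}p_j\to0$. *Window $j$* is the set of ages $[b^{j-1},b^j)$. An arm of type $j\ge1$ has gap $0$ in window $j$. All other gaps are $1$.

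**• The oracle's cost.** The oracle rejects type $0$ and keeps an arm of type $j$ for $b^j$ rounds. Per sample, the expected duration is $\sum_jp_jb^j=\theta b$, and the expected cost is at most $1+\sum_jp_jb^{j-1}=1+\theta$. The durations of the sampled arms total at most $T+b^J$. By Wald's identity,
$$\mathrm{OPT}\le\frac{(1+\theta)(T+b^J)}{\theta b}=(1+o(1))\frac T{\theta b}.\tag{6}$$

**• The agent's regret.** A *probe* is the first play of an arm within a given window, provided the arm has not yet given reward $1$. Let $\Pi$ be the number of probes.

Given the agent's history, the type of such an arm has its prior law, conditioned on avoiding some nonzero types. A probe in window $j$ therefore gives reward $1$ with probability at most $p_j/(1-p)$.

Every reward of $1$ belongs to the window of a successful probe on the same arm, and window $j$ has fewer than $b^j$ ages. Every failed probe costs $1$. Hence
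$$T-\mathbb E\mathbf R_T\le\frac{\theta b}{J(1-p)}\mathbb E\Pi,\qquad\mathbb E\mathbf R_T\ge\frac{1-2p}{1-p}\mathbb E\Pi.$$
Eliminating $\mathbb E\Pi$ gives
$$\mathbb E\mathbf R_T\ge\frac T{1+\theta b/(J(1-2p))}=(1-o(1))\frac{JT}{\theta b}.\tag{7}$$
Together, (6) and (7) prove the first statement.

**• Replacing foresight by knowledge of the environment.** Give each arm a uniform label from a finite set $\Lambda\subset[0,1/T]$. Its reward at age $0$ is its label, and its type is $\varphi(\text{label})$. Each map $\varphi$ defines an environment of aging arms. Draw the values of $\varphi$ independently from the type distribution above.

At most $T$ arms are played, so two of them share a label with probability at most $T^2/|\Lambda|$. Until that happens, the interaction can be coupled with one in which labels are independent of types. In that interaction, labels are only auxiliary randomness, and they change the regret by at most $1$.

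Fix $T$ and let $|\Lambda|\to\infty$. The type frequencies under $\varphi$ converge in probability to the $p_j$, and regret is bounded by $T$. So for any agent, some $\Lambda$ and $\varphi$ have both of these properties:

- the frequencies are within a factor $1\pm1/T$ of the $p_j$;
- the agent's expected regret is at least the bound in (7) minus $2$.

An agent that knows $\varphi$ plays each new arm once, reads its type, and then acts as the oracle does. The computation in (6) bounds its expected regret by $(1+o(1))T/(\theta b)$. ∎

## C Bounds on the Oracle's Cost

### C.1 Proof of Theorem 7

For the upper bound, the oracle treats each interval $[t,s)$ of a partition separately. It samples until $d_{[t,s)}\le x$, and keeps that arm for the interval. This costs at most $x+1/P_t(d_{[t,s)}\le x)$ in expectation.

For the lower bound, let $\lambda=1/(4\log_2(2T+2))\le1/4$. We prove $W_1(t)\ge\lambda U(t)$ by backward induction, starting from $t=T+1$. Since $U(t)\le h(t,s)+U(s)$, the induction hypothesis gives
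$$(\lambda U(t)-Z_t)_+\le\max_{s>t}\big(\lambda h(t,s)-d_{[t,s)}\big)_+.$$

We have $1\le h(t,s)\le T+1$. Group the values of $s$ by the integer $j$ with $2^j\le h(t,s)<2^{j+1}$. There are at most $\log_2(2T+2)$ nonempty groups. Let $s_j$ be the smallest member of group $j$. As $d_{[t,s)}$ is nondecreasing in $s$ and $\lambda2^{j+1}\le2^{j-1}$, the last maximum is at most
$$\sum_j\lambda2^{j+1}\mathbf 1\{d_{[t,s_j)}\le2^{j-1}\}.$$

Taking $x=2^{j-1}$ in the inequality $h(t,s_j)\ge2^j$ shows that $P_t(d_{[t,s_j)}\le2^{j-1})\le2^{1-j}$. So each summand has expectation at most $4\lambda$, and $\mathbb E(\lambda U(t)-Z_t)_+\le1$. By (2), $\lambda U(t)\le W_1(t)$. ∎

### C.2 Proof of Theorem 9

Let $K=\mathrm{PRO}\ge1$. Call a batch of $\lfloor2K\rfloor$ fresh arms *rich* if some schedule using only those arms has regret at most $2K$ over all $T$ rounds. By Markov's inequality, a batch is rich with probability at least $1/2$.

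Suppose $r$ rounds remain, and let $\ell=\lceil r/2\rceil$ and $\varepsilon=4K/\ell$. We show that the oracle can cover the next $\ell$ rounds at expected cost at most $12K$.

Let $t^\circ$ be the last of these $\ell$ rounds. The final $\ell$ rounds of the horizon all have index at least $t^\circ$. Let $k_a$ be the number of $n\in\{0,\dots,T-1\}$ with $f_a(t^\circ,n)\le\varepsilon$.

The schedule of a rich batch makes at least $\ell/2$ plays with gap at most $\varepsilon$ during the final $\ell$ rounds. These plays correspond to distinct pairs $(a,n)$, and monotonicity in time gives $f_a(t^\circ,n)\le\varepsilon$ for each. So $\sum_ak_a\ge\ell/2$ over a rich batch.

The oracle samples arms one by one and plays arm $a$ for $k_a$ consecutive rounds, stopping after round $t^\circ$. By monotonicity in both arguments, each play has gap at most $\varepsilon$, so the regret is at most $4K$. Two rich batches suffice, so the expected number of samples is at most $8K$.

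After this stage $\lfloor r/2\rfloor$ rounds remain, so there are at most $\log_2(2T)$ stages. If $f_a$ does not depend on $t$, the same argument works in a single stage with $\ell=T$. ∎

## D Race Algorithm Regret Analysis (Proof of Theorem 10)

### D.1 Bounding the Regret per Race

The number of races begun is $N_T\le T$. In race $r$, each stamp value below $r$ is carried by at most two arms. Hence
$$\sum_aq_a\le1+2\sum_{n=1}^T\frac1{1+n/(2m)}\le1+4m\ln T=:Q.$$
In each round, the conditional expected gap is at most twice the probability of a deletion. The two lanes of a race contain at most $2Q$ entries in expectation. Thus
$$\mathbb E\mathbf R_T\le4Q\,\mathbb EN_T.\tag{8}$$

### D.2 Bounding the Number of Races

Attach to every arm coins $\xi_t(a)\sim\mathrm{Bernoulli}(f_a(t))$, independent given $f_a$. Algorithm 2 uses rewards only through $B_t$, so we may take $B_t=\xi_t(a_t)$ without changing the law of its plays.

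**• Running the oracle.** Fix an $m$-slot oracle policy with finite expected cost $C$. It sees profiles but not coins. We always run it forward until it requests a sample or finishes.

Suppose a race starts in round $t$ and the oracle has not yet chosen its play for round $t$. Then it is waiting for a sample. We give it the race's new arm and call this a *supply race*.

This decision is made before the arm is drawn, so the oracle receives i.i.d. arms and coins. When the agent finishes, we complete the oracle's run with independent arms. Its run thus has the correct law, and the expected number of supply races is at most $C$.

Call round $u$ a *break* if $u=T$, or the oracle's arm in round $u$ has $\xi_u=1$, or the oracle samples or switches in round $u+1$. The expected number of breaks is at most $C$, with the oracle's first sample paying for $u=T$.

Now consider a non-supply race starting in round $t$. Let $a^*$ be the oracle's arm in round $t$, and let $e\ge t$ be the next break. Call the race *short* if it ends before round $e$, and *long* otherwise. Each long race contains a break, so there are at most $C$ long races in expectation.

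**• A short race is a missed win.** Let $\mathcal H$ contain the history just before the lanes are formed, the oracle's run so far, and all profiles and coins of sampled arms. It determines $a^*$, $e$, $n=n_{a^*}$ and $q=q_{a^*}$. Also, $\xi_u(a^*)=0$ for $t\le u<e$.

Remove $a^*$ from both lanes, and let $F_1,F_2$ be the rounds in which the reduced lanes would become empty, with $F_i=\infty$ if this does not happen by round $T$. Each lane's evolution depends only on its own list, the fair coins and $\xi$. Both reduced lanes contain the race's new arm, so $F_1\ne F_2$ whenever both are finite.

Let $G=\{\max(F_1,F_2)<e\}$. Given $\mathcal H$, the pair $(F_1,F_2)$ is independent of the two invitations of $a^*$. The arm $a^*$ cannot be deleted before round $e$. So the race is short exactly when $G$ holds and $a^*$ is in neither lane:
$$\mathbb P(\text{short}\mid\mathcal H)=(1-q)^2\,\mathbb P(G\mid\mathcal H).$$

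Suppose instead that $G$ holds and $a^*$ is invited only to the lane with the smaller $F_i$. It reaches the front of that lane by the end of round $\min(F_1,F_2)$, and stays there through round $e-1$. The other lane empties in round $\max(F_1,F_2)$, so $a^*$ wins. Therefore
$$\mathbb P(a^*\text{ wins}\mid\mathcal H)\ge q(1-q)\,\mathbb P(G\mid\mathcal H).$$
Since $(1-q)/q=n/(2m)$,
$$\mathbb P(\text{short}\mid\mathcal H)\le\frac n{2m}\,\mathbb P(a^*\text{ wins}\mid\mathcal H).\tag{9}$$

**• Summing over races.** To each non-supply race $r$ won by its arm $a^*$, assign the $n$ race indices in $(r-n,r]$. For a fixed arm these sets are disjoint, because a win resets its stamp.

Suppose an index $r'$ is assigned on behalf of arm $a$, and race $r'$ starts in round $t'$. The oracle received $a$ in a race before $r'$, so it sampled $a$ in one of its own rounds before $t'$. It also plays $a$ in a round at least $t'$. So it carries $a$ from round $t'-1$ to round $t'$, which is true of at most $m$ arms.

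Each index is thus assigned at most $m$ times. Summing over non-supply races,
$$\sum n\,\mathbf 1\{a^*\text{ wins}\}\le mN_T.$$
By (9), the expected number of short races is at most $\mathbb EN_T/2$. Adding the supply, long and short races gives $\mathbb EN_T\le2C+\mathbb EN_T/2$, so $\mathbb EN_T\le4C$. Taking the infimum over oracle policies and using (8) proves (a).

### D.3 Adapting to Unknown $m$

For $j=0,\dots,\lceil\log_2T\rceil$, run a separate copy of Algorithm 2 with input $2^j$. In cycle $k=1,2,\dots$, every copy $j$ with $2^j\mid k$ runs one race. Let $K$ be the number of cycles begun, and $N^{(j)}$ the number of races begun by copy $j$. Then
$$2^jN^{(j)}\le K\le2^j(N^{(j)}+1).$$

Appendices D.1 and D.2 did not require the races to be consecutive, so they apply to each copy. Summing (8) over copies gives $\mathbb E\mathbf R_T=O(\ln^2T)\,\mathbb EK$. For the copy with $m\le2^j<2m$, we have $\mathbb EN^{(j)}\le4\,\mathrm{OPT}_m$. Hence $\mathbb EK\le2m(4\,\mathrm{OPT}_m+1)$. Since $\mathrm{OPT}_m\ge1$, this proves (b).

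### D.4 The Factor $m$ Is Necessary

Let arms have $m$ equally likely types. Divide the horizon into $\lfloor T/m\rfloor$ blocks of length $m$, and give all arms gap $0$ in any leftover rounds. In each block one type has gap $0$ and the others have gap $1$. Choose these good types independently and uniformly.

For every choice, the oracle collects all types using at most $m^2\le T/m$ samples in expectation. It then has zero regret and makes at most $T/m$ switches. So $\mathrm{OPT}_m\le2T/m$.

Even if the agent is told the type of each arm, its first $k$ plays in a block all fail with probability at least $1-k/m$. Its expected regret per block is therefore at least $(m-1)/2$. For some choice of the good types,
$$\mathbb E\mathbf R_T\ge\Big\lfloor\frac Tm\Big\rfloor\frac{m-1}2\ge\frac T8\ge\frac m{16}\,\mathrm{OPT}_m.$$
This proves (c). The example also shows why the oracle must pay for switches, since its cost would otherwise be at most $m^2$. ∎
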